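# The bottleneck and maximum scatter traveling salesman problems on a single tour: Algorithms and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bottleneck traveling salesman problem asks for a tour with no long edge, and the maximum scatter problem asks for a tour with no short edge. We ask whether one tour can approximate both when the costs satisfy the triangle inequality. Suppose that some tour has all its costs in $[\ell,u]$, where $\ell>0$. For symmetric costs and any $0<\delta\le\ell/2$, we find in polynomial time a tour with all costs in $[\delta,\min\{6u,\,2u+14\delta\}]$. Unless P=NP, the constant 2 cannot be lowered in either $\ell/2$ or $2u$. For asymmetric costs on $n$ nodes the answer is negative: unless P=NP, no polynomial time algorithm combines a finite ratio for the shortest edge with ratio $n^{1-\epsilon}$ for the longest, for any fixed $\epsilon>0$.

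*Keywords:* Traveling salesman problem; Bottleneck problems; Maximum scatter; Bicriteria approximation; Complexity

## 1. Introduction

Consider a complete graph or digraph on a set $V$ of $n\ge3$ nodes, with nonnegative rational costs $c(x,y)$ that satisfy the triangle inequality. For a tour $H$, write $C_{\min}(H)$ and $C_{\max}(H)$ for its smallest and largest edge cost. The *bottleneck traveling salesman problem* (BTSP) minimizes $C_{\max}$, and the *maximum scatter traveling salesman problem* (MSTSP) maximizes $C_{\min}$. Given a *window* $[\ell,u]$ with $0<\ell\le u$, we study the problem

$$\text{find a tour } H \text{ with } C_{\min}(H)\ge \ell \text{ and } C_{\max}(H)\le u. \tag{1}$$

An *$(\alpha,\beta)$-approximation algorithm* runs in polynomial time and either reports correctly that (1) is infeasible or returns a tour with all costs in $[\ell/\alpha,\beta u]$.

LaRusic and Punnen [12] solve the asymmetric BTSP and MSTSP with the same threshold heuristic. They pass from one problem to the other by subtracting the costs from a constant, and note that approximation ratios are lost in doing so. Problem (1) imposes both thresholds at once. It is natural in the riveting application of the MSTSP [4], where successive operations must be well separated and one may also wish to limit each move of the tool.

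Each threshold has been studied separately. For symmetric costs, the BTSP has a 2-approximation algorithm [6,14] based on Fleischner's theorem [8]. The MSTSP has one [4] based on Dirac's theorem [5]. Both ratios are best possible unless P=NP, although the MSTSP has an approximation scheme in doubling metrics [10]. For the asymmetric BTSP, ratio $\lceil n/2\rceil$ is proved in [12] and ratio $O(\log n/\log\log n)$ in [3]. These algorithms do not control the other end of the window. The BTSP algorithms take shortcuts, which may be arbitrarily short, and the MSTSP algorithms may join arbitrarily distant nodes.

Three related problems restrict edge lengths in other ways. The balanced TSP [11] minimizes $C_{\max}-C_{\min}$. The TSP with forbidden neighborhoods [7] minimizes total cost subject to a lower bound on every edge. The $S$-Hamiltonian cycle problem [2] prescribes the lengths of walks, rather than distances, between consecutive nodes. We know of no earlier approximation guarantee for (1); see [15] for a survey of TSP approximability.

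For symmetric costs we give an $(\alpha,\min\{6,2+14/\alpha\})$-approximation algorithm for every $\alpha\ge2$. In particular, $(2,6)$ and $(O(1/\epsilon),2+\epsilon)$ are achievable. The algorithm can also keep all costs in $[\ell/2,\,2u+7\ell]$. Hence, as $\ell/u\to0$, one tour attains the optimal MSTSP ratio and approaches the optimal BTSP ratio.

For asymmetric costs we show that, unless P=NP, there is no $(\alpha,n^{1-\epsilon})$-approximation algorithm for any finite $\alpha$. Thus, once short edges are forbidden, no bottleneck ratio substantially below the linear ratio of [12] is possible.

Section 2 treats symmetric costs, Section 3 treats asymmetric costs, and Section 4 discusses what remains open.

A *cycle cover* is a loopless multigraph on $V$ in which every node has degree 2. Two parallel edges count as a cycle. If $aa'$ and $bb'$ lie on different cycles of a cover, then replacing them by $ab,a'b'$ or by $ab',a'b$ merges these cycles. We put $c(x,x)=0$ and say that $x$ is *within $r$* of $y$ if $c(x,y)\le r$.

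## 2. Approximation algorithms for symmetric costs

**Theorem 1.** *Let the costs be symmetric and satisfy the triangle inequality, and let $0<\delta\le\ell/2$. In polynomial time one can either conclude that (1) is infeasible or find a tour $H$ with*

$$C_{\min}(H)\ge\delta,\qquad C_{\max}(H)\le\min\{6u,\;2u+14\delta\}.$$

Let $\Gamma$ be the graph of all edges with cost in $[\ell,u]$. Two distinct nodes are *close* if their cost is less than $2\delta$, and *far* otherwise. Put $\lambda=u+2\delta$. Note that $2\delta\le\ell\le u$, and so $4\delta\le\lambda$.

Given a cycle cover, two nodes are *linked* if one can be reached from the other by moving along cycles and jumping between close nodes. Merging cycles keeps linked nodes linked.

**Algorithm Approx-Window:**

- Step 1: Compute an odd ear decomposition of $\Gamma$, or report infeasibility (Lemma 2).
- Step 2: If $6u\le 2u+14\delta$, output the tour of Lemma 3 and stop.
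- Step 3: Refine the decomposition to separate close nodes (Lemma 4).
- Step 4: Build a cycle cover with costs in $[2\delta,2\lambda]$ in which all nodes are linked (Lemma 5).
- Step 5: Merge its cycles, remove the short edges that arise, and output the tour (Lemma 6).

### 2.1. Odd ear decompositions

An *odd ear decomposition* is a partition of $V$ into a cycle $Q_0$ and paths $Q_1,\dots,Q_m$ of $\Gamma$ with the following property. Each path $Q_i$ has an even number of nodes, and its two ends are adjacent in $\Gamma$, respectively, to two distinct nodes of $Q_0\cup\dots\cup Q_{i-1}$. These two nodes are its *feet*. The next construction is standard in matching theory [13].

**Lemma 2.** *In polynomial time one can find an odd ear decomposition of $\Gamma$ or conclude that $\Gamma$ is not Hamiltonian.*

**Proof.** Suppose $n$ is even. Let $\Gamma'$ be the spanning subgraph formed by the edges that lie in some perfect matching. If $\Gamma$ is Hamiltonian then $\Gamma'$ is connected, so assume that it is connected and fix a perfect matching $M$. Every edge of $\Gamma'\setminus M$ lies on an $M$-alternating cycle. Take any alternating cycle as $Q_0$.

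Let $U\ne V$ be the set covered so far, and assume inductively that no edge of $M$ leaves $U$. Choose $ab\in\Gamma'$ with $a\in U$ and $b\notin U$. Follow an alternating cycle from $a$ through $b$ until it first returns to $U$. It returns at a node other than $a$, since the last node before $a$ on the cycle is matched to $a$ and lies in $U$. The nodes passed outside $U$ are matched among themselves, and they form the next path.

If $n$ is odd, try subdividing each edge of $\Gamma$ in turn by a new node $z$. If that edge lies on a Hamiltonian cycle, then the resulting $\Gamma'$ is connected and contains both edges at $z$. For any trial with these two properties, start the construction with an alternating cycle through $z$. The node $z$ is never a foot, so it can be suppressed at the end. □

We divide each path into consecutive *pairs* of nodes. The two nodes of a pair are *mates*. We divide $Q_0$ in the same way, leaving one *single* node if its length is odd.

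### 2.2. A tour with ratios 2 and 6

**Lemma 3.** *From an odd ear decomposition one can compute in polynomial time a tour with costs in $[\ell/2,6u]$.*

**Proof.** Start with the cover consisting of $Q_0$ and a 2-cycle on each pair outside $Q_0$. Call these pairs and the individual nodes of $Q_0$ *units*. A pair owns its two parallel edges. A node of $Q_0$ owns the edge to its successor on $Q_0$.

Join the units by edges of $\Gamma$ into a spanning forest in which each tree contains exactly one node of $Q_0$, its root. By Sekanina's theorem [17], the cube of a connected graph has a Hamiltonian path starting at any prescribed node. Hence each tree can be listed, starting at its root, so that consecutive units are at tree distance at most 3.

For each two consecutive units, take unused owned edges $aa'$ and $bb'$, named so that $c(a,b)\le5u$. If $ab'$ and $a'b$ both cost at least $\ell/2$, use them as replacements. They cost at most $6u$. Otherwise, say $c(a,b')<\ell/2$, and use $ab$ and $a'b'$. By the triangle inequality both cost between $\ell/2$ and $u+\ell/2$.

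These exchanges form a spanning tree on the initial cycles, so they produce a tour. □

### 2.3. Separating close nodes

We now partition $V$ into *pieces* $P_0=Q_0,P_1,\dots,P_r$. For $i\ge1$, the piece $P_i$ is a path of $\Gamma$ made of consecutive pairs, with a chosen direction. Nodes of $P_0\cup\dots\cup P_{i-1}$ are *earlier* than $P_i$ and its nodes. Each $P_i$ with $i\ge1$ will have one of three types.

- An *idle pair*: each of its two nodes is close to an earlier active node. Nodes of idle pairs are *idle*, and all other nodes are *active*.
- A *tied pair*: one of its two nodes is close to an earlier node. Its first node is far from all earlier active nodes, but within $\lambda$ of one of them.
- A *free path*: all its nodes are far from all earlier nodes, and it has two distinct earlier feet.

The concatenation of paths in the next proof is in the spirit of the ear modifications of Sebő and Vygen [16].

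**Lemma 4.** *From an odd ear decomposition one can compute such a partition in polynomial time. Moreover, one end of each free path can be marked so that the first foot of every free path is unmarked.*

**Proof.** Place $Q_0$, and keep the remaining paths in a list in their given order. Remove the first path $Q$ from the list. If none of its nodes is close to a placed node, place $Q$ as a free path.

Otherwise let $y\in Q$ be close to a placed node, and let $w$ be its mate. Place $\{y,w\}$ as the next piece. Return the at most two remaining subpaths of $Q$ to the front of the list. Each has one foot in $\{y,w\}$ and keeps one foot of $Q$. The new piece has one of the required types:

- If $y$ is far from all earlier active nodes, it is close to an earlier idle node. It is then within $4\delta\le\lambda$ of an earlier active node, so the pair is tied with first node $y$.
- If $y$ is close to an earlier active node $x$ and $w$ is far from all earlier active nodes, then $c(w,x)\le\lambda$. The pair is tied with first node $w$.
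- In the remaining case the pair is idle.

Continue until the list is empty.

Call an end $p$ of a free path $P$ *exposed* if some free path has $p$ as one foot and a node earlier than $P$ as the other. Suppose both ends $p,q$ of $P$ are exposed, by free paths $A$ with feet $p,a$ and $B$ with feet $q,b$. Then $A\ne B$, and both come after $P$. Let $s$ and $t$ be the feet of $P$ at $p$ and $q$.

- If $a\ne t$, concatenate $A$ and $P$, with feet $a,t$.
- Otherwise, if $b\ne s$, concatenate $P$ and $B$, with feet $s,b$.
- Otherwise concatenate $A$, $P$ and $B$, with feet $a=t$ and $b=s$.

Put the new path in the position of $P$. It is free. The nodes that moved are far from every node they overtook, so all other pieces keep their types. The number of pieces decreases.

After repeating this operation, every free path has an end that is not exposed. Mark one such end. If both feet of some free path were marked, they would lie on different free paths, and the later one would be exposed. Hence each free path can be directed so that its first foot is unmarked. □

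### 2.4. A linked cycle cover

We process the pieces backwards and correct parities along each of them, as in the proof of Fleischner's theorem by Alstrup et al. [1]. The additional difficulty is that no edge may join close nodes.

**Lemma 5.** *From the partition of Lemma 4 one can compute in polynomial time a cycle cover with costs in $[2\delta,2\lambda]$ in which all nodes are linked.*

**Proof.** For each idle node $y$, fix an earlier active node $\rho(y)$ close to it. For active $v$, put $\rho(v)=v$.

The *tips* are the two ends of each free path and the first node of each tied pair. Each tip has a *hub*. For an end of a free path with foot $s$, the hub is $\rho(s)$. For a tied pair, it is an earlier active node within $\lambda$ of the tip.

Thus a tip is active, is within $\lambda$ of its hub, and is far from all earlier active nodes. In particular, it is far from its hub, from the mate of its hub, and from every tip of another piece.

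**Construction of a cover.** Start with no edges and process $P_r,\dots,P_0$ in this order. When a piece is processed, its nodes receive degree 2, except that some of its tips may be left *loose*, with degree 1. A loose tip receives its second edge when the piece containing its hub is processed.

An idle pair becomes a 2-cycle. Each of its nodes owns one of the two parallel edges. Any other piece $P$ is processed in two stages.

*Stage A.* For each $v\in P$, let $Z(v)$ be the set of loose tips with hub $v$. Call $v$ *exceptional* if $Z(v)$ consists exactly of the two ends $p,q$ of one free path.

If $v$ is exceptional, the two distinct feet of that path both have image $v$ under $\rho$. So one foot $y$ is idle. Let $w$ be its mate, and replace the edge owned by $y$ with $yp$ and $wq$. The nodes $y,w$ are earlier than the free path and hence far from $p,q$. All four nodes are within $\lambda$ of $v$.

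If $v$ is not exceptional, choose $\lfloor |Z(v)|/2\rfloor$ disjoint edges on $Z(v)$, each joining tips of different pieces. This is possible because the forbidden edges form a matching. Add the chosen edges, and call them the *shortcuts at $v$*. If $|Z(v)|$ is odd, one tip $z_v$ is *left over*.

*Stage B.* The *cells* of $P$ are its pairs and its single node, if any. The *connectors* are the edges of $P$ between cells. If $P$ is a path, we include a formal connector before its first node and another after its last node.

We select some connectors. Let $e(v)$ be the number of selected connectors at $v$, plus 1 if $z_v$ exists. We require the sum of $e$ over each cell to be even.

On a path there are exactly two such selections, and they are complementary. For a free path take the one containing the first connector. For a tied pair take the one omitting the last connector.

On $P_0$, the leftover tips are the only nodes of odd degree, so their number is even. Again there are two complementary selections. Take one in which the single node, if any, meets a selected connector. That node then has $e=2$.

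Add each selected connector that is an edge of $P$. A selected formal connector makes the tip next to it loose. For a single node $v$, add $vz_v$ if $z_v$ exists. For a pair $\{a,b\}$ with $e(a)\ge e(b)$, add the following edges.

| $(e(a),e(b))$ | Edges added |
|---|---|
| $(0,0)$ | two copies of $ab$ |
| $(1,1)$ | $ab$, and $vz_v$ for each $v\in\{a,b\}$ for which $z_v$ exists |
| $(2,0)$ | $ab$ and $bz_a$ |
| $(2,2)$ | $az_a$ and $bz_b$ |

This gives the required degrees, so after $P_0$ we have a cycle cover. Every edge joins far nodes and costs at most $2\lambda$.

**Ports.** We assign distinct cover edges, called *ports*, to active nodes. The port of $v$ will be linked to $v$ and have both ends within $\lambda$ of $v$.

If $z_v$ exists, the port of $v$ is the edge added at $z_v$ in Stage B for the piece of $v$. If $e(v)=0$, it is a copy of the edge from $v$ to its mate. In case $(0,0)$ the two mates take different copies.

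Call the remaining active nodes *transit* nodes. A transit node is single or lies in a pair of type $(1,1)$, and all its connectors are selected. Hence all edges of its piece at that node are in the cover, and none is yet a port.

Consider a maximal run of consecutive transit nodes. If it lies on $P_0$, or is followed by a node of its piece, give each of its nodes the edge to its successor. Otherwise, if it is preceded by a node of its piece, use predecessors. In the remaining case the run is an entire path with its last connector selected, so it is a free path. Give each unmarked node the edge leading towards the marked end.

Only marked active nodes can now lack a port. Suppose such a node $v$ is not exceptional and equals $\rho(y)$ for some idle $y$. The edge owned by $y$ is still present, and we make it the port of $v$.

Call an edge of a non-idle piece a *gap* if it was not added in Stage B. We claim:

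$$\text{a node meets at most one gap, and if it meets one, its port is incident with it.} \tag{2}$$

An edge between mates is a gap only in case $(2,2)$. There both connectors are selected, and the ports are $az_a$ and $bz_b$. If a connector at a paired node $v$ is a gap, then either $e(v)=0$, or the pair has type $(1,1)$ and the port is $vz_v$. A single node $v$ meets a selected connector, and if its other connector is a gap, its port is $vz_v$. This proves (2).

**Merging.** We make two kinds of exchanges, each only between cycles that are not yet linked. Such cycles have no close nodes between them, so every new edge costs at least $2\delta$.

First, consider in turn each node $v$ with a port, and each shortcut $zz'$ at $v$. Write the current port as $gg'$, with $g=v$ if it is incident with $v$. If $z$ and $g$ are not linked, replace $gg',zz'$ by $gz,g'z'$, and make $gz$ the port. All four nodes are within $\lambda$ of $v$, so the new edges cost at most $2\lambda$. The properties of ports, including (2), are preserved.

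Second, consider in turn each gap $vv'$. If its ends are not linked, replace their ports $vg,v'g'$ by $vg',v'g$. The new edges cost at most $u+\lambda$. By (2), no port is needed twice.

Now all nodes of any one non-idle piece are linked. Every idle node, and some node of every tied pair, is close to an earlier node. It remains to link each free path to an earlier node.

The first node $p$ of a free path was loose. Its hub is $v=\rho(s)$, where $s$ is the unmarked first foot. If $v$ is exceptional or $p=z_v$, the initial cover already links the path to $v$. Otherwise $p$ lies on a shortcut at $v$. The node $v$ has a port, because either $v=s$ is unmarked or $s$ is idle. So the first kind of exchange links $p$ to $v$.

By induction on the pieces, every node is linked to $P_0$. □

### 2.5. From the cover to a tour

We merge the cycles along a spanning tree, as Gilmore and Gomory do [9], and then apply the exchange from the proof of Dirac's theorem. Labels on the edges prevent the errors of repeated exchanges from accumulating.

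**Lemma 6.** *Let $F$ be a cycle cover with costs in $[2\delta,L]$ in which all nodes are linked. In polynomial time one can find a tour with costs in $[\delta,\max\{L+6\delta,18\delta\}]$.*

**Proof.** Direct the cycles of $F$, and write each arc as $f=(f^-,f^+)$. Choose edges between close nodes that form a spanning tree on the cycles of $F$. These edges form a forest on $V$. Root each of its trees.

For each node $v$ with children $w_1,\dots,w_k$, where $k\ge1$, move $k+1$ arc ends as follows. Move the tail of the arc of $F$ leaving $v$ to $w_1$. Move the head of the arc of $F$ entering $w_i$ to $w_{i+1}$, where $w_{k+1}=v$.

At that moment $v,w_1,\dots,w_k$ lie on different cycles. The operation opens these cycles and concatenates them into one. No arc end is moved twice. We therefore obtain a tour whose edges are labeled bijectively by the arcs of $F$, and the edge labeled $f$ has ends $t^-,t^+$ with

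$$c(t^-,f^-)\le2\delta,\qquad c(t^+,f^+)\le4\delta. \tag{3}$$

We maintain such a bijection, with each label in one of two states.

- A *regular* label satisfies (3). Its edge costs at most $L+6\delta$.
- A *spent* label $f$ has a center $o_f\in V$ within $4\delta$ of both $f^-$ and $f^+$. Its edge costs at least $\delta$, has one end within $6\delta$ of $o_f$, and has the other within $12\delta$ of $o_f$. So it costs at most $18\delta$.

Initially all labels are regular. Suppose a tour edge $xy$ costs less than $\delta$. Its label $f$ is regular, say with $x=t^-$ and $y=t^+$. By (3), $y$ is within $4\delta$ of both ends of $f$.

Direct the tour so that $y$ follows $x$, and let $B(v)=\{w:c(v,w)<\delta\}$. Call a tour arc $(a,b)$ *blocked* if $a\in B(x)$ or $b\in B(y)$. The arc $(x,y)$ meets both conditions, so at most $|B(x)|+|B(y)|-1$ arcs are blocked.

Let $B$ be the larger of $B(x)$ and $B(y)$. No arc of $F$ has both ends in $B$, so exactly $2|B|$ labels have an end in $B$. Hence some unblocked tour arc $(a,b)$ has a label $g$ with an end $s\in B$. Both $x$ and $y$ are within $2\delta$ of $s$.

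Since $x,y\in B(x)\cap B(y)$, the edges $ab$ and $xy$ are disjoint. Replace them by $xa$ and $yb$. The result is a tour, and both new edges cost at least $\delta$.

To relabel, choose $h\in\{a,b\}$ as follows.

- If $g$ is regular, let $h$ be the end corresponding to $s$ in (3). Then $c(h,y)\le6\delta$.
- If $g$ is spent, let $h$ be the end required to be within $6\delta$ of $o_g$. Both $x$ and $y$ are within $6\delta$ of $o_g$, so $c(h,y)\le12\delta$.

Give label $g$ to the new edge not containing $h$. This edge arises from $ab$ by replacing $h$ with $x$ or $y$, so $g$ keeps its state. Give label $f$ to the new edge containing $h$. Then $f$ is spent, with center $y$.

Each exchange reduces the number of edges of cost less than $\delta$, so at most $n$ exchanges are needed. □

### 2.6. Analysis of the algorithm

**Proof of Theorem 1.** Problem (1) is feasible exactly when $\Gamma$ is Hamiltonian, so a report in Step 1 is correct. A tour output in Step 2 meets both bounds by Lemma 3.

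Otherwise $2u+14\delta<6u$. Lemmas 4–6, with $L=2\lambda=2u+4\delta$, give a tour with costs at least $\delta$ and at most

$$\max\{2u+10\delta,\;18\delta\}\le2u+14\delta,$$

where we used $2\delta\le u$. Every step takes polynomial time. □

Taking $\delta=\ell/\alpha$ gives the following.

**Corollary 7.** *For symmetric costs satisfying the triangle inequality and every $\alpha\ge2$, problem (1) has an $(\alpha,\min\{6,2+14/\alpha\})$-approximation algorithm. On windows with $\ell\le\epsilon u$ it has a $(2,2+7\epsilon)$-approximation algorithm.*

The known reductions for the separate problems [4,14] show that neither ratio can be less than 2 unless P=NP, whatever the other ratio is. Give the edges of a graph cost 2 and its non-edges cost 1. Then ratio $\alpha<2$ on a window $[2,u]$ decides Hamiltonicity. With the two costs interchanged, so does ratio $\beta<2$ on a window $[\ell,1]$. Both arguments allow $\ell/u$ to be arbitrarily small.

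## 3. Complexity for asymmetric costs

The next theorem shows that the two thresholds can be hard together even when each is easy to meet alone.

**Theorem 8.** *Fix $\epsilon>0$. For asymmetric nonnegative integer costs satisfying the triangle inequality, it is NP-hard to distinguish between the following cases.*

(a) *Some tour has all its costs equal to 1.*

(b) *Every tour $H$ with $C_{\min}(H)>0$ has total cost greater than $n^{2-\epsilon}$, and hence $C_{\max}(H)>n^{1-\epsilon}$.*

*This holds even if a tour with $C_{\max}\le1$ and a tour with $C_{\min}\ge1$ are supplied.*

**Proof.** Take a CNF formula with $m$ nonempty clauses and $k$ literal occurrences. Using a standard device, replace the occurrences of each variable by distinct variables $x_1,\dots,x_r$. Add the clauses $\bar x_i\vee x_{i+1}$, with indices modulo $r$. This preserves satisfiability. There are now $k$ variables and $k$ new clauses, and each variable occurs exactly once in the old clauses.

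**The gadget.** Build a digraph with three layers.

- The top layer has a node for each old clause, with arcs to the literals of that clause. It also has $k-m$ filler nodes with arcs to all literals.
- The middle layer consists of the $2k$ literals, with arcs in both directions between each literal and its negation.
- The bottom layer has a node for each new clause. For each literal $q$ of that clause, it receives an arc from $\bar q$.

A *traversal* is a set of $k$ disjoint paths of the form top $\to q\to\bar q\to$ bottom. A traversal covers the gadget, and making the first literal of each path true satisfies all clauses.

Conversely, take a satisfying assignment. Send each old clause to one of its true literals, and send the fillers to the remaining true literals. All copies of an original variable have the same value. Hence each new clause contains exactly one true literal, and these literals are distinct. The paths can therefore be completed. So a traversal exists exactly when the formula is satisfiable.

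**The instance.** Put $N=(50k^2)^{\lceil1/\epsilon\rceil}$. Arrange $N$ copies of the gadget in sequence, and call their $3N$ layers the *chain*. Follow them by $N$ *return layers* of $k$ nodes each, and regard the order of all layers as cyclic. Then $n=5kN$.

Add all arcs from each bottom layer and each return layer to the next layer. These arcs and the gadget arcs are the *unit arcs*, and they have length 1. For chain nodes $v,w$ with $w$ in a later layer of the chain than $v$, add $(v,w)$ with length 0 unless it is a unit arc. The digraph is strongly connected. Let $c$ be its shortest path distance, which satisfies the triangle inequality.

Arcs of length 0 move forward in the chain, so a path of two or more of them advances at least two layers. It follows that every unit arc has cost exactly 1.

Suppose that $v,w$ are chain nodes, that $(v,w)$ is not a unit arc, and that $c(v,w)>0$. Then $w$ is not in a later layer than $v$, and no path from $v$ to $w$ stays in the chain. Every such path passes through all the return layers.

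All costs from one layer to the next are at most 1. We can therefore choose $k$ disjoint paths through all layers, each using one complementary pair in every middle layer, and join them into a tour with $C_{\max}\le1$. Visiting the chain layers in reverse order and then the return layers gives a tour with $C_{\min}\ge1$.

**Satisfiable formulas.** Use a traversal in each copy. Extend these by unit arcs to $k$ disjoint paths that run from the first layer to the last and cover all nodes. Join the end of each path to the start of the next, cyclically. This gives (a).

**Unsatisfiable formulas.** Let $H$ be a tour with $C_{\min}(H)>0$. A *segment* is a maximal subpath of $H$ consisting of chain nodes and unit arcs. It may be a single node.

Every copy of the gadget contains an end of a segment. Otherwise all arcs of $H$ at the nodes of that copy are unit arcs. Exactly $k$ arcs of $H$ then go from its top layer to its middle layer. Each of the $k$ complementary pairs must be entered, and it can only be entered from the top layer. So each pair is entered exactly once, and $H$ contains a traversal, a contradiction.

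There are therefore at least $N/2$ segments. Expand each arc of $H$ into a shortest path. Between consecutive segments, $H$ either visits a return layer or uses a non-unit arc of positive cost between chain nodes. In both cases the expanded walk passes through all the return layers, at length at least $N+1$. The total cost of $H$ is thus at least

$$\frac{N(N+1)}2>\frac{n^2}{50k^2}\ge n^{2-\epsilon}.$$

This gives (b). The construction takes polynomial time for fixed $\epsilon$. □

**Corollary 9.** *Unless P=NP, problem (1) with asymmetric costs satisfying the triangle inequality has no $(\alpha,n^{1-\epsilon})$-approximation algorithm, for any fixed $\epsilon>0$ and any finite $\alpha=\alpha(n)$.*

**Proof.** Use the window $[1,1]$. In case (a) the algorithm must return a tour. In case (b) no admissible tour exists, so it must report infeasibility. □

The exponent cannot be raised to 1 by a gap of the kind in Theorem 8. If some tour has $C_{\max}\le u$, the triangle inequality bounds every cost by $(n-1)u$.

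## 4. Conclusions and discussion

Under the triangle inequality, symmetry determines whether the bottleneck and scatter objectives can be approximated together. With symmetric costs, one tour meets the optimal scatter ratio 2 and exceeds the optimal bottleneck guarantee $2u$ by at most $7\ell$. With asymmetric costs, merely excluding edges of cost zero makes the bottleneck NP-hard to approximate within $n^{1-\epsilon}$. Theorem 8 gives the same bound for total cost, and so applies to the asymmetric version of the TSP with forbidden neighborhoods.

We have not shown that the additive term in Theorem 1 is necessary, and we do not claim that the constants 6 and 14 are best possible. It remains open whether the symmetric problem has a $(2,2)$-approximation algorithm for every window, including $\ell=u$.
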